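\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Otil}{\widetilde{\mathcal{O}}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
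\DeclareMathOperator*{\argmax}{arg\,max}

\title{One Martingale Inequality Suffices for Reward-Free RL\\ in Linear Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reward-free reinforcement learning (RL), an agent gathers data first and is told its objective afterwards. Wagenmaker, Chen, Simchowitz, Du, and Jamieson proved that in a $d$-dimensional linear MDP with horizon $H$, an efficient algorithm can do this with $\Otil(d^2H^5/\epsilon^2)$ episodes, and that $d^2$ is necessary even if the reward is known. We give a short, self-contained proof of their theorem using a simpler algorithm. Exploration is one run of weighted least-squares value iteration, and planning uses no bonus. The analysis rests on one elementary martingale inequality. It needs no regret minimization subroutine, robust mean estimator, partition of the feature space, or per-sample variance estimate. The key observation is that the optimistic exploration value is a supermartingale under every policy, so its value at the initial state controls the noise in its own regression. The resulting bound has leading term $\Otil(d^2H^4/\epsilon^2)$ and implies the original bound, including the lower-order term.
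\end{abstract}

\section{Introduction}

How much does it help an agent to know its goal while it explores? In \emph{reward-aware} RL, the agent sees the reward and may ignore parts of the environment that are irrelevant to it. In \emph{reward-free} RL, one dataset must serve every reward that might be named later. For tabular Markov decision processes (MDPs), the second task costs an extra factor of the number of states \citep{jin2020reward}.

\citet{wagenmaker2022reward} discovered that linear MDPs have no such gap. Their main theorem gives a computationally efficient reward-free algorithm that, with probability $1-\delta$, finds $\epsilon$-optimal policies for all linear rewards from
\begin{equation}\label{eq:original}
\Otil\left(\frac{dH^5(d+\log(1/\delta))}{\epsilon^2}+\frac{d^{9/2}H^6\log^4(1/\delta)}{\epsilon}\right)
\end{equation}
episodes. The difficulty is to obtain $d^2$ rather than $d^3$. An optimistic value function contains a $d\times d$ matrix in its bonus, and a union bound over that matrix loses a factor of $d$. They move this loss into the lower-order term by treating each step separately, splitting its features by reachability, and running a first-order regret algorithm at each level of reachability. That algorithm is built on Catoni's robust estimator, and its analysis is a paper of its own \citep{wagenmaker2022first}.

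In this work we prove \eqref{eq:original} from first principles. The idea is as follows. Let $U_h$ be the current optimistic estimate of the uncertainty still to be met from step $h$ onwards, and let $v=U_1(s_1)$. Optimism holds for every action, so $U_h(s_h)$ is a supermartingale under every policy, \emph{including all the policies that produced the data}. The sum of $U_h$ over $K$ stored states is therefore of order at most $Kv$. With suitable regression weights, this one sum controls the regression noise. Ignoring $H$ and logarithms, we obtain
\[
v\;\lesssim\;\sqrt{d^2/K}+\sqrt{d^4v/K},\qquad\text{and hence}\qquad v\;\lesssim\;\sqrt{d^2/K}+d^4/K.
\]
The expensive union bound affects only the last term. A backward induction then shows that $2Hv$ bounds the planning error for every reward.

\section{Related Work}

Three lines of work bear on our proof.

\paragraph{Reward-Free Exploration.}
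In tabular MDPs, \citet{kaufmann2021} and \citet{menard2021} explore by acting greedily on a reward-independent bound on the planning error. Our $U$ is a bound of this kind. In linear MDPs, \citet{wang2020} run the optimistic value iteration of \citet{jin2020linear} with the bonus as the reward, and \citet{zanette2020} plan by least-squares value iteration with no bonus. Both obtain $d^3$ dependence. We take the exploration template from the former and the style of planning from the latter.

\paragraph{Optimal Dimension Dependence.}
After \citet{wagenmaker2022reward}, \citet{qiao2023} obtained $d^2$ dependence through experiment design, and \citet{hu2023} gave an $\Otil(d^2H^4/\epsilon^2)$ bound through variance-aware exploration. Our leading term is therefore not new. The closest algorithm to ours is GFA-RFE \citep{zhang2024}, which handles general function classes. It already exploits the fact that small exploration values have small variance, and keeps the complexity of the bonus class out of the leading term. Like \citet{wagenmaker2022first}, it puts a variance estimate into the weight of each sample. Such an estimate is fixed when the sample arrives, yet it must serve the different regression targets of all later episodes. Our proof removes this step: the weights depend only on the features, and value functions from different episodes are never compared. To our knowledge, the bonus and the supermartingale argument that permit this are new.

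\paragraph{Weighted Regression and Concentration.}
Our weights are exactly those that \citet{he2022} introduced for corrupted linear bandits. \citet{zhou2022} use related weights to shrink the range term of a Bernstein bound, which is also their role here. Lemma~\ref{lem:potential} is the corresponding weighted form of the elliptical potential lemma \citep{abbasi2011}. Lemma~\ref{lem:mart} is the standard supermartingale consequence of $\log(1+x)\ge x-x^2$, an inequality familiar from \citet{cesa2007}. We prove both lemmas below.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $\clip$ for the projection of $\R$ onto $[0,1]$. Logarithms are natural. The notation $\Otil$ suppresses factors polylogarithmic in $d,H,1/\epsilon$, and $\log(1/\delta)$. Inequalities between functions are pointwise.

\subsection{Markov Decision Processes}

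An episode starts at a fixed state $s_1\in\cS$. At each step $h\in[H]$ the agent picks $a_h\in\cA$ and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. Put $P_hV(s,a)=\int V(s')P_h(\mathrm{d}s'\mid s,a)$. The symbol $\E_\pi$ averages over a fresh episode of the policy $\pi$, with any data-dependent function inside it held fixed.

For rewards $r_h:\cS\times\cA\to[0,1]$, the values of $\pi$ are given by $V^\pi_{H+1}=0$, $Q^\pi_h=r_h+P_hV^\pi_{h+1}$, and $V^\pi_h(s)=\E_{a\sim\pi_h(s)}Q_h^\pi(s,a)$. An optimal policy $\pi^\star$ has $V_h^{\pi^\star}=\max_aQ_h^{\pi^\star}(\cdot,a)$. We call $\pi$ \emph{$\epsilon$-optimal} if $V_1^{\pi^\star}(s_1)-V_1^\pi(s_1)\le\epsilon$. As usual, maxima over actions are assumed to be attained measurably.

\subsection{Linear Function Approximation}

\begin{defn}[Linear MDP; \citealp{jin2020linear}]\label{def:linear}
The agent knows a map $\phi:\cS\times\cA\to\R^d$ with $\|\phi\|\le1$. The transitions are $P_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)}$, where $\mu_h$ is an unknown vector of signed measures with $\||\mu_h|(\cS)\|\le\sqrt d$. A reward is \emph{linear} if $r_h=\ip{\phi}{\theta_h}\in[0,1]$ with $\|\theta_h\|\le\sqrt d$ for each $h$.
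\end{defn}

These are the assumptions of \citet{wagenmaker2022reward}. For every $V:\cS\to[0,1]$, they give
\begin{equation}\label{eq:linear}
P_hV=\ip{\phi}{w_V},\qquad\text{where } w_V=\textstyle\int V\,\mathrm{d}\mu_h\ \text{ and }\ \|w_V\|\le\sqrt d.
\end{equation}

\section{Main Results}

We state the reward-free upper bound, followed by the reward-aware lower bound that it matches in $d$.

\subsection{Upper Bound for Reward-Free RL}

\paragraph{Parameters.}
For a number of episodes $K\ge3$ and for $j\in\{1,2\}$, set
\[
L_j=15d^j\log K+\log\frac{4H}{\delta},\qquad D=4d\log K,\qquad \alpha=\sqrt{D/K},\qquad \beta=3\sqrt{L_1}.
\]
We take $K$ to be the least integer $K\ge 3$ such that
\begin{equation}\label{eq:K}
K\ge L_2^2\qquad\text{and}\qquad \eta:=160H\sqrt{\frac{DL_1}{K}}+\frac{512H^2D^2L_2}{K}\le\frac{\epsilon}{2H}.
\end{equation}
Since $4d\le D\le L_1\le L_2$, the first condition implies
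\begin{equation}\label{eq:params}
\alpha L_2\le\sqrt{L_1}\qquad\text{and}\qquad 2L_2\le K\alpha.
\end{equation}

\paragraph{Weighted Regression.}
Let $(s_h^\tau,a_h^\tau)$ be the pair visited at step $h$ of episode $\tau$, and let $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$. For $k\in[K+1]$, define recursively the covariance, the width, and the weights
\[
\Lambda_h^k=I+\sum_{\tau<k}\omega_h^\tau\phi_h^\tau(\phi_h^\tau)^\top,\qquad
b_h^k(s,a)=\|\phi(s,a)\|_{(\Lambda_h^k)^{-1}},\qquad
\omega_h^\tau=\min\Big\{1,\frac{\alpha}{b_h^\tau(s_h^\tau,a_h^\tau)}\Big\}.
\]
Note that $b_h^k\le1$ and that $b_h^k$ is non-increasing in $k$. For $V:\cS\to[0,1]$, define the ridge estimate of $P_hV$ and the sum of its regression targets:
\[
\Phat_h^kV=\Big\langle\phi,\;(\Lambda_h^k)^{-1}\sum_{\tau<k}\omega_h^\tau\phi_h^\tau V(s_{h+1}^\tau)\Big\rangle,\qquad
S_h^k(V)=\sum_{\tau<k}V(s_{h+1}^\tau).
\]

\begin{algorithm}[ht]
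\caption{Reward-Free Exploration (\textsc{Explore})}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State $U_{H+1}^k\gets0$
\For{$h=H,\dots,1$}
\State $F_h^k\gets\Phat_h^kU_{h+1}^k+\Big(3\beta+2\alpha\sqrt{L_2\,S_h^k(U_{h+1}^k)}\Big)\,b_h^k$
\State $U_h^k\gets\clip(\max_aF_h^k(\cdot,a))$ and $\pi_h^k\gets\argmax_aF_h^k(\cdot,a)$
\EndFor
\State Play $\pi^k$ for one episode and store the trajectory
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Planning for a Reward $r$ (\textsc{Plan})}
\begin{algorithmic}[1]
\State $\Vhat_{H+1}\gets0$
\For{$h=H,\dots,1$}
\State $\Qhat_h\gets\big\langle\phi,\;(\Lambda_h^{K+1})^{-1}\sum_{\tau\le K}\omega_h^\tau\phi_h^\tau\big(r_h(s_h^\tau,a_h^\tau)/H+\Vhat_{h+1}(s_{h+1}^\tau)\big)\big\rangle$
\State $\Vhat_h\gets\clip(\max_a\Qhat_h(\cdot,a))$ and $\pihat_h\gets\argmax_a\Qhat_h(\cdot,a)$
\EndFor
\State \Return $\pihat$
\end{algorithmic}
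\end{algorithm}

\begin{thm}\label{thm:main}
Let $0<\epsilon\le H$ and $0<\delta\le1/2$, and run \textsc{Explore} in a linear MDP. With probability at least $1-\delta$, simultaneously for all linear rewards $r$, the policy $\textsc{Plan}(r)$ is $\epsilon$-optimal for $r$. The number of episodes is
\[
K=\Otil\left(\frac{dH^4(d+\log(1/\delta))}{\epsilon^2}+\frac{H^3(d^2+\log(1/\delta))^2}{\epsilon}\right).
\]
\end{thm}

Up to a constant, each term is at most the corresponding term of \eqref{eq:original}, and for $\epsilon>H$ every policy is $\epsilon$-optimal. We thus obtain the full guarantee of Theorem~1 of \citet{wagenmaker2022reward}, with \textsc{Explore} and \textsc{Plan} in place of their algorithms.

\begin{rem}[Computational Efficiency]
Each regression evaluates one value function at no more than $K$ stored states. For finite $\cA$, both algorithms therefore take $O(K^2H|\cA|d^2)$ arithmetic operations. For infinite $\cA$, they need the same maximization over actions as the original algorithm, of a linear function plus an ellipsoidal norm. The planner reads the reward only at stored pairs.
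\end{rem}

\subsection{Lower Bound for Reward-Aware RL}

To make the comparison between the two settings self-contained, Appendix~\ref{app:lower} also proves the lower bound of \citet{wagenmaker2022reward}. It applies Assouad's standard method to their family of instances, which follows \citet{shamir2013}. We claim no new idea there.

\begin{thm}\label{thm:lower}
Let $d,H\ge2$, and let $n$ be an integer with $d^2\le n\le d^2H^2/(2\cdot10^5\epsilon^2)$. For every algorithm, there is a $(d+1)$-dimensional linear MDP with a known linear reward on which, with probability at least $1/4$, the algorithm fails to return an $\epsilon$-optimal policy within $n$ episodes.
\end{thm}

\section{Exploration with a Self-Bounding Value Function}

Let $\cV_2$ be the class of functions
\[
s\mapsto\clip\Big(\sup_a\big\{\ip{w}{\phi(s,a)}+\|A\phi(s,a)\|\big\}\Big),
\]
where all entries of $w\in\R^d$ and $A\in\R^{d\times d}$ lie in $[-K^2,K^2]$. Let $\cV_1$ be the subclass with $A=0$. Since $\Lambda_h^k\succeq I$, the regression vectors in both algorithms have norm at most $2K$. The coefficient of $b_h^k$ in \textsc{Explore} is at most $9\sqrt{L_1}+2\sqrt{DL_2}\le11L_2\le K$. Hence $U_h^k\in\cV_2$ always, and $\Vhat_h\in\cV_1$ for every reward.

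The next lemma contains all the probability in the proof.

\begin{lem}\label{lem:event}
There is an event $\cE$ of probability at least $1-\delta$ on which the following hold.
\begin{enumerate}
\item[(a)] For all $h\in[H]$, $k\in[K+1]$, $j\in\{1,2\}$, and $V\in\cV_j$,
\[
|\Phat_h^kV-P_hV|\le\Big(\beta+2\sqrt{L_j\min\{1,\alpha^2S_h^k(V)\}}\Big)\,b_h^k.
\]
\item[(b)] For all $h\in[H]$, $k\in[K+1]$, and $V\in\cV_2$, we have $S_h^k(V)\le2\sum_{\tau<k}\E_{\pi^\tau}[V(s_{h+1})]+4L_2$.
\item[(c)] Some $k\in[K]$ satisfies $\E_{\pi^k}\big[\sum_{h=1}^Hb_h^k(s_h,a_h)\big]\le4H\alpha$.
\end{enumerate}
\end{lem}

We prove it in Appendix~\ref{app:event}. Planning will use (a) with the small class and the first term of the minimum. Exploration will use the large class and the second term.

\subsection{Bounding the Exploration Value}

\begin{thm}\label{thm:explore}
On $\cE$, there is a $k\in[K]$ for which $U=U^k$ satisfies $U_1(s_1)\le\eta$ and
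\begin{equation}\label{eq:cert}
U_h(s)\ge\min\big\{1,\;P_hU_{h+1}(s,a)+2\beta\,b_h^{K+1}(s,a)\big\}\qquad\text{for all }h,s,a.
\end{equation}
\end{thm}

\begin{proof}
Take $k$ from Lemma~\ref{lem:event}(c) and put $v=U_1(s_1)$. By part (a) with $j=2$ and the definition of $F_h^k$,
\begin{equation}\label{eq:sandwich}
2\beta\,b_h^k\;\le\;F_h^k-P_hU_{h+1}\;\le\;4\Big(\beta+\alpha\sqrt{L_2\,S_h^k(U_{h+1})}\Big)\,b_h^k.
\end{equation}
The left inequality and $b_h^k\ge b_h^{K+1}$ give \eqref{eq:cert}.

\emph{The value bounds the targets.} Since $P_hU_{h+1}\le1$, \eqref{eq:cert} implies $U_h(s)\ge P_hU_{h+1}(s,a)$ for every action $a$. Thus $\E_\pi[U_{h+1}(s_{h+1})]\le v$ for every policy $\pi$. Applying this to $\pi^1,\dots,\pi^{k-1}$ in part (b) gives
\begin{equation}\label{eq:mass}
S_h^k(U_{h+1})\le2Kv+4L_2\qquad\text{for all }h.
\end{equation}

\emph{The targets bound the value.} By \eqref{eq:mass}, \eqref{eq:params}, and $K\alpha^2=D$, the right side of \eqref{eq:sandwich} is at most $4(5\sqrt{L_1}+\sqrt{2DL_2v})\,b_h^k$. Also $F_h^k\ge0$ by \eqref{eq:sandwich}, so $U_h(s)\le F_h^k(s,\pi_h^k(s))$. Telescoping along an episode of $\pi^k$ and using (c), we get
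\begin{align*}
v\le\E_{\pi^k}\Big[\sum_{h=1}^H(F_h^k-P_hU_{h+1})(s_h,a_h)\Big]
&\le16H\alpha\big(5\sqrt{L_1}+\sqrt{2DL_2v}\big)\\
&\le80H\alpha\sqrt{L_1}+256H^2\alpha^2DL_2+v/2,
\end{align*}
where the last step is $xy\le(x^2+y^2)/2$. Rearranging gives $v\le\eta$.
\end{proof}

\subsection{Deriving Theorem~\ref{thm:main} from Theorem~\ref{thm:explore}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\cE$, take $U$ from Theorem~\ref{thm:explore}, and let $r$ be any linear reward.

\emph{Suboptimality.} Since $r_h=\ip{\phi}{\theta_h}$,
\[
\Qhat_h=r_h/H+\Phat_h^{K+1}\Vhat_{h+1}-\ip{\phi}{(\Lambda_h^{K+1})^{-1}\theta_h}/H.
\]
The last term is at most $\sqrt d\,b_h^{K+1}$ in absolute value. Lemma~\ref{lem:event}(a) with $j=1$ therefore gives
\begin{equation}\label{eq:residual}
|\Qhat_h-r_h/H-P_h\Vhat_{h+1}|\le(\beta+2\sqrt{L_1}+\sqrt d)\,b_h^{K+1}\le2\beta\,b_h^{K+1}.
\end{equation}
We claim that $|\Vhat_h-V_h^\pi/H|\le U_h$ for both $\pi=\pi^\star$ and $\pi=\pihat$. All three functions vanish at step $H+1$. If the claim holds at step $h+1$, then \eqref{eq:residual} gives
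\[
|\Qhat_h-Q_h^\pi/H|\le P_hU_{h+1}+2\beta\,b_h^{K+1}=:G_h.
\]
Hence $|\max_a\Qhat_h(s,a)-V_h^\pi(s)/H|\le\max_aG_h(s,a)$: for $\pi^\star$ compare the two maxima, and for $\pihat$ evaluate at $a=\pihat_h(s)$. Because $V_h^\pi/H\in[0,1]$, clipping cannot increase this distance, and it leaves the distance at most $1$. Now \eqref{eq:cert} proves the claim at step $h$. At $h=1$ we conclude that
\[
V_1^{\pi^\star}(s_1)-V_1^{\pihat}(s_1)\le2HU_1(s_1)\le2H\eta\le\epsilon.
\]
The event $\cE$ does not depend on $r$, so this holds for all linear rewards at once.

\emph{Sample complexity.} Condition \eqref{eq:K} holds as soon as $K$ exceeds each of $640^2H^4DL_1/\epsilon^2$, $2048H^3D^2L_2/\epsilon$, and $L_2^2$. These depend on $K$ only through powers of $\log K$. Since $D\le L_2$ and $\epsilon\le H$, the last two are $\Otil(H^3(d^2+\log(1/\delta))^2/\epsilon)$; here we use $D^2=\Otil(d^2)$. The stated bound follows.
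\end{proof}

\section{Conclusion}

The optimal dimension dependence of reward-free RL in linear MDPs follows from a scalar martingale inequality, a determinant bound, and the fact that an optimistic exploration value controls its own regression targets. Our route bypasses the covering-trajectory and well-conditioned-covariate theorems of \citet{wagenmaker2022reward}, which have other uses and which we do not reprove. It would be interesting to know whether an equally short argument can reach the $\Omega(d^2H^3/\epsilon^2)$ lower bound of \citet{hu2023}.

\appendix

\section{Technical Results}

The only outside result used for Theorem~\ref{thm:main} is Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches a level $c>0$ with probability at most $1/c$.

\begin{lem}\label{lem:mart}
Let $j\in\{1,2\}$ and $p\le3d^j$. For $z\in[-K^2,K^2]^p$, let $(X_\tau(z))_{\tau\le K}$ be adapted to a filtration $(\cF_\tau)$, take values in $[-\frac12,\frac12]$, and be $K$-Lipschitz in $z$ for the $\ell_\infty$ norm. Let $\bar X_\tau(z)=\E[X_\tau(z)\mid\cF_{\tau-1}]$, taken in its $K$-Lipschitz version. With probability at least $1-\delta/(4H)$, for all $z$ and all $n\le K$,
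\[
\sum_{\tau\le n}\big(X_\tau(z)-\bar X_\tau(z)\big)\le\sum_{\tau\le n}X_\tau(z)^2+L_j.
\]
\end{lem}

\begin{proof}
Fix $z$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, we have $\E[e^{X_\tau-X_\tau^2}\mid\cF_{\tau-1}]\le1+\bar X_\tau\le e^{\bar X_\tau}$. So $e^{M_n}$ is a supermartingale, where $M_n=\sum_{\tau\le n}(X_\tau-\bar X_\tau-X_\tau^2)$.

Take a grid of $K^{4p}$ points that approximates the cube to within $K^{-2}$ in $\ell_\infty$. By Ville's inequality and a union bound, with the stated probability $M_n\le4p\log K+\log(4H/\delta)$ for all $n$ and all grid points. Rounding $z$ to the grid changes each of $X_\tau,\bar X_\tau,X_\tau^2$ by at most $1/K$, and hence changes $M_n$ by at most $3$. Finally, $4p\log K+3\le15d^j\log K$.
\end{proof}

\begin{lem}\label{lem:potential}
For every $h$, we have $\sum_{k\le K}b_h^k(s_h^k,a_h^k)\le2K\alpha$.
\end{lem}

\begin{proof}
Write $b_k=b_h^k(s_h^k,a_h^k)$ and $y_k=\omega_h^kb_k^2\in[0,1]$. Since $\det\Lambda_h^{k+1}=(1+y_k)\det\Lambda_h^k$,
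\[
\sum_ky_k\le2\sum_k\log(1+y_k)=2\log\det\Lambda_h^{K+1}\le2d\log(1+K)\le D=K\alpha^2.
\]
For each $k$, either $b_k\le\alpha$ or $b_k=y_k/\alpha$. Hence $\sum_kb_k\le K\alpha+\sum_ky_k/\alpha\le2K\alpha$.
\end{proof}

\section{Concentration of the Weighted Estimates}\label{app:event}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
We apply Lemma~\ref{lem:mart} $2H$ times for (a), $H$ times for (b), and once for (c). Let $\cE$ be the intersection of these $3H+1\le4H$ events. Note that a function in $\cV_j$, evaluated at any state, is $2d$-Lipschitz in its parameters for the $\ell_\infty$ norm, and that $2d\le K$.

\medskip\noindent\textbf{Part (a).}
Fix $h$ and $j$. Put $x_\tau=\omega_h^\tau\phi_h^\tau$, and let $\psi$ be the projection onto $[-\frac12,\frac12]$. Apply Lemma~\ref{lem:mart} to
\[
X_\tau(u,V)=\psi(\ip{u}{x_\tau})\,V(s_{h+1}^\tau),\qquad u\in[-K^2,K^2]^d,\quad V\in\cV_j,
\]
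where $\cF_{\tau-1}$ is the history up to and including $(s_h^\tau,a_h^\tau)$. This family has at most $3d^j$ parameters and is $2d$-Lipschitz in them. Its conditional mean is $\bar X_\tau=\psi(\ip{u}{x_\tau})\,P_hV(s_h^\tau,a_h^\tau)$.

On the resulting event, take any $k$ and $V$. Write $\Lambda=\Lambda_h^k$ and
\[
\xi=\sum_{\tau<k}x_\tau\big(V(s_{h+1}^\tau)-P_hV(s_h^\tau,a_h^\tau)\big),\qquad
m=\min\{1,\alpha^2S_h^k(V)\},\qquad
t=\frac1{2\alpha+\sqrt{m/L_j}}.
\]
Choose $u$ with $\|u\|_\Lambda=t$ and $\ip u\xi=t\|\xi\|_{\Lambda^{-1}}$. It lies in the cube, as $\|u\|\le t\le1/(2\alpha)\le K$. For $\tau<k$, the choice of weights gives $\|x_\tau\|_{\Lambda^{-1}}\le\omega_h^\tau b_h^\tau(s_h^\tau,a_h^\tau)\le\alpha$. Since $\omega_h^\tau\le1$, we also have $\sum_{\tau<k}x_\tau x_\tau^\top\preceq\Lambda$. Therefore
\[
|\ip u{x_\tau}|\le t\alpha\le\tfrac12\qquad\text{and}\qquad\sum_{\tau<k}\ip u{x_\tau}^2\le t^2.
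\]
In particular, $\psi$ acts as the identity on these terms. As $0\le V\le1$, the first bound gives $\sum_{\tau<k}X_\tau^2\le t^2\alpha^2S_h^k(V)$ and the second gives $\sum_{\tau<k}X_\tau^2\le t^2$. Lemma~\ref{lem:mart} thus yields $t\|\xi\|_{\Lambda^{-1}}\le t^2m+L_j$, so
\[
\|\xi\|_{\Lambda^{-1}}\le tm+L_j/t\le2\sqrt{L_jm}+2\alpha L_j.
\]
By \eqref{eq:linear}, $\Phat_h^kV-P_hV=\ip{\phi}{\Lambda^{-1}(\xi-w_V)}$. By Cauchy--Schwarz, this is at most $(\|\xi\|_{\Lambda^{-1}}+\sqrt d)\,b_h^k$ in absolute value. Since $2\alpha L_j+\sqrt d\le\beta$ by \eqref{eq:params}, part (a) follows.

\medskip\noindent\textbf{Part (b).}
From now on, let $\cF_\tau$ be the history of the first $\tau$ episodes. Fix $h$, and apply Lemma~\ref{lem:mart} to $X_\tau(V)=V(s_{h+1}^\tau)/2$ for $V\in\cV_2$. Using $V^2\le V$, we get
\[
\tfrac12S_h^k(V)-\tfrac12\sum_{\tau<k}\E_{\pi^\tau}[V(s_{h+1})]\le\tfrac14S_h^k(V)+L_2,
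\]
which rearranges to (b).

\medskip\noindent\textbf{Part (c).}
Let $B_k=\frac1H\sum_hb_h^k(s_h^k,a_h^k)\in[0,1]$, whose conditional mean is $\bar B_k=\frac1H\E_{\pi^k}[\sum_hb_h^k(s_h,a_h)]$. Apply Lemma~\ref{lem:mart} to $X_k=-B_k/2$. Together with Lemma~\ref{lem:potential} and \eqref{eq:params}, this gives
\[
\sum_{k\le K}\bar B_k\le\tfrac32\sum_{k\le K}B_k+2L_2\le4K\alpha.
\]
Hence $\bar B_k\le4\alpha$ for some $k$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The instances.}
Let $\rho=\sqrt{d/(700n)}$ and $\nu\in\{\pm\rho\}^d$, so that $\|\nu\|^2\le1/700$. The states are $s_1,s_+,s_-$, and the actions are the unit vectors $a\in\R^d$. With $e_i$ the standard basis of $\R^{d+1}$, define
\begin{gather*}
\phi(s_1,a)=\Big(\frac{1+a_1}2,\frac{1-a_1}2,\frac{a_2}{\sqrt2},\dots,\frac{a_d}{\sqrt2}\Big),\qquad\phi(s_+,a)=e_1,\qquad\phi(s_-,a)=e_2,\\
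\mu_1(s_\pm)=\big(\tfrac12\pm\nu_1,\ \tfrac12\mp\nu_1,\ \pm\sqrt2\nu_2,\dots,\pm\sqrt2\nu_d\big),\qquad\theta_1=0.
\end{gather*}
For $h\ge2$, let $\mu_h(s_+)=\theta_h=e_1$ and $\mu_h(s_-)=e_2$. No $\mu_h$ puts mass on $s_1$. All transition probabilities are nonnegative and sum to one, all features have norm one, and $\||\mu_h|(\cS)\|^2\le3\le d+1$. So Definition~\ref{def:linear} holds.

The first action $a$ leads to $s_\pm$ with probability $\frac12\pm\ip\nu a$, and nothing afterwards depends on $\nu$. Consider a policy whose first action has mean $x$, and let $N=|\{i:x_i\nu_i\le0\}|$. Since $\|x\|\le1$, its suboptimality is
\begin{equation}\label{eq:gap}
(H-1)\big(\|\nu\|-\ip\nu x\big)\ge\frac{H\|\nu\|}4\Big\|x-\frac\nu{\|\nu\|}\Big\|^2\ge\frac{H\|\nu\|N}{4d}.
\end{equation}

\medskip\noindent\textbf{Many signs are wrong.}
Make the algorithm play exactly $n$ episodes: pad it if it stops early, and force an arbitrary output if it has not stopped. Whenever the modified algorithm fails, so does the original. Let $\Pr_\nu$ be the law of its history and output, and let $\nu^{(i)}$ be $\nu$ with its $i$th sign flipped.

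For Bernoulli laws, $\mathrm{KL}(p\,\|\,q)\le(p-q)^2/(q(1-q))$, and here $q(1-q)\ge1/5$. An episode with first action $a$ thus contributes at most $20\rho^2a_i^2$ to $\mathrm{KL}(\Pr_\nu\|\Pr_{\nu^{(i)}})$. By the chain rule, $\sum_i\mathrm{KL}(\Pr_\nu\|\Pr_{\nu^{(i)}})\le20n\rho^2=d/35$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Jensen's inequality then give
\[
\frac1d\sum_i\mathrm{TV}(\Pr_\nu,\Pr_{\nu^{(i)}})\le\frac1{\sqrt{70}}\le\frac18.
\]
For the output policy, $\Pr_\nu[x_i\nu_i\le0]+\Pr_{\nu^{(i)}}[x_i\nu^{(i)}_i\le0]\ge1-\mathrm{TV}(\Pr_\nu,\Pr_{\nu^{(i)}})$. Summing over $i$ and averaging over $\nu$, we find a $\nu$ with $\E_\nu[N]\ge7d/16$. As $N\le d$, this forces $\Pr_\nu[N\ge d/4]\ge1/4$. On that event, \eqref{eq:gap} is at least $dH/(16\sqrt{700n})>\epsilon$.
\end{proof}

\end{document}
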